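# Waiting time thresholds can change the stability of FCFS skill-based queues with line-dependent service rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study First–Come–First–Served skill-based queues in which a compatibility line may only be used by customers who have waited for a given time. Arrivals are Poisson and service times are exponential. When service rates depend on the server alone and each server has at most one threshold line, such thresholds are known to leave the stability region unchanged. We show that this fails when rates depend on both the customer type and the server. We construct systems in which one finite threshold on one line turns a positive recurrent queue into a transient one, and systems in which it does the opposite. Fifteen servers suffice. Over all systems with $J$ servers, the largest factor by which thresholds can change the capacity lies between $(J-8)/6$ and $J$. Our examples have widely separated rates. Their fluid paths return repeatedly to a state where they can branch, and the threshold selects the branch.

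## 1 Introduction

Service systems often let a customer overflow to another server only after it has waited for some time. The threshold is a design parameter that exchanges delay for a better match [2, 3]. Before tuning it, one would like to know that it cannot make the system unstable. We study this question for skill-based queues with First–Come–First–Served (FCFS) service, Poisson arrivals and exponential service times.

Van Kempen, Anton and Sloothaak [1] proved that thresholds have no effect on stability if the service rate depends on the server only and each server has at most one threshold line. They left open the case of rates $\mu_{ij}$ that depend on both the customer type and the server, which is the case where a poor match costs capacity. Their intuition appears to cover this case too, since in a congested system all thresholds have expired. Moreover, FCFS favors old customers, so a congested part of the system does not have to yield to an uncongested part where thresholds still act.

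We show that the conclusion is nevertheless false. For every $C\ge1$ there is a system that is stable up to load $C$ without thresholds, and transient from load $1$ onwards once a single line is given a threshold. In a second system the threshold has the reverse effect. Both have about $6C$ servers, and we prove that this order is optimal.

Three lines of earlier work are relevant. The first concerns explicit stability conditions. For server-dependent rates without thresholds, they follow from a product form [4]. Foss and Chernova [5] treated rates that depend on the server only or on the type only. For line-dependent service times they showed that stability can depend on more than the means; see also [6]. That effect arises among servers that are all congested, where a threshold plays no role.

The second concerns priority policies. In the $N$-model a static priority rule can be unstable [7], and a queue length threshold repairs this [8]. There, the treatment of a short queue determines how much capacity is left for a long one. FCFS excludes this mechanism.

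The third concerns fluid limits [9, 10], and in particular random ones. Ignatyuk and Malyshev [11] used scattering probabilities to classify random walks in $\mathbb Z_+^4$, and Foss and Kovalevskii [12] gave a stability criterion for random fluid limits. We take from these papers the idea that the probabilities at a branching point can decide stability.

To use this idea we must produce branching in a system without routing or priorities, and control the branch through one threshold. The main component is a group of servers whose load is divided by about $n$ when it receives an *additional* stream of customers. Two such groups compete. If the first one wins, the backlog grows, and if the second one wins, it shrinks. The competition restarts whenever both groups are nearly empty, and there the threshold is felt, however large the backlog elsewhere.

In summary, we prove that a single threshold can destabilize or stabilize an FCFS system with line-dependent rates (Theorem 1). We also give stability and transience conditions that hold for all finite thresholds and differ by a factor $J$ (Theorem 2). Together they determine the worst-case effect of thresholds up to a constant factor.

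Section 2 defines the model. Section 3 states the results, gives the construction and outlines the proof. Section 4 works out the smallest instance, and Section 5 discusses the assumptions. All proofs are in the appendix.

## 2 Model and PDMP formulation

There is a finite set $\mathcal I$ of customer types and a set $\mathcal J$ of $J$ servers. Type $i$ has a line to each server in a non-empty set $\mathcal S(i)\subseteq\mathcal J$. At *load* $\theta>0$, type $i$ arrives as a Poisson process with rate $\theta\lambda_i$. Service times on line $(ij)$ are exponential with rate $\mu_{ij}\in(0,\infty)$. All arrival processes and service times are independent.

A type-$i$ customer becomes eligible for $j\in\mathcal S(i)$ once it has waited $\tau_{ij}\in[0,\infty)$. A free server takes the longest-waiting eligible customer and serves it without interruption. Ties between servers go to the smallest index. For $\mu_{ij}=\mu_j$ this is the model of [1].

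Start the system empty and consider the time at which its first busy period ends. The system is *stable* if this time has finite mean, and *transient* if it is infinite with positive probability. The empty state is a regeneration point that can be reached from every state, so these are the usual notions of positive recurrence and transience. The *capacity* is
$$\theta^*(\boldsymbol\tau):=\sup\{\theta:\text{the system is stable at every load in }(0,\theta]\}.$$

### 2.1 Virtual waiting time process

In our examples, all lines of a server $j$ have the same threshold $\tau_j$. An older customer is then eligible for a compatible server whenever a younger one is, so no customer is delayed by later arrivals.

Let $V_j(t)$ be the larger of $\tau_j$ and the time until $j$ has finished those customers present at time $t$ that it will serve. Write $j\prec j'$, and say that $j$ *precedes* $j'$, if $V_j<V_{j'}$, or if $V_j=V_{j'}$ and $j$ has the smaller index. An arriving type-$i$ customer will be served by the first server of $\mathcal S(i)$ in this order, and its service time is added to that coordinate. Between arrivals, $V_j$ decreases at unit rate until it reaches $\tau_j$. Without thresholds, this is the known equivalence of FCFS and joining the shortest workload [6].

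### 2.2 Piecewise deterministic Markov process

Put $c:=1/\theta$ and speed up time by the factor $c$. Arrivals then have rates $\lambda_i$, and the coordinates drain at rate $c$. The vector $\mathbf V$ is a piecewise deterministic Markov process (PDMP) [13] with generator
$$\mathscr AF(\mathbf v)=\partial F(\mathbf v)+\sum_{i}\lambda_i\,\mathbb E\big[F(\mathbf v+\xi\,\mathbf e_{j(i)}/\mu_{i,j(i)})-F(\mathbf v)\big].$$
Here $\partial F$ is the right derivative along the flow, $j(i)$ is the first server of $\mathcal S(i)$, and $\xi$ is a standard exponential variable. There are no forced jumps. Hence, for the Lipschitz functions $F$ used below,
$$F(\mathbf V(t))-F(\mathbf V(0))-\int_0^t\mathscr AF(\mathbf V(s))\,ds \tag{1}$$
is a martingale. We write $|\mathbf V|:=\max_jV_j$.

## 3 Stability conditions

**Theorem 1.** *Let $C\ge1$ and let $n>3C$ be an integer. There are two skill-based queues, each with $2n+7$ servers and $2n+14$ customer types, in which one line has threshold $\tau$, all other thresholds are zero, and the following holds.*

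*(a) The first is stable for all $\theta\le C$ if $\tau=0$, and transient for all $\theta\ge1$ if $\tau\ge1$.*

*(b) The second is transient for all $\theta\ge1$ if $\tau=0$, and stable for all $\theta\le C$ if $\tau\ge1$.*

For a converse, define for $j\in\mathcal S\subseteq\mathcal J$
$$\rho_j(\mathcal S):=\sum_{i:\ j\in\mathcal S(i)\subseteq\mathcal S}\frac{\lambda_i}{\mu_{ij}},\qquad \rho^*:=\max_{\mathcal S\ne\emptyset}\ \min_{j\in\mathcal S}\rho_j(\mathcal S).$$

**Theorem 2.** *For every system of Section 2 and all finite thresholds $\tau_{ij}$, the system is stable if $\theta\rho^*<1$ and transient if $\theta\rho^*>J$.*

**Corollary.** *The supremum of $\theta^*(\boldsymbol\tau)/\theta^*(\boldsymbol\tau')$ over all systems with $J$ servers and all finite threshold vectors lies between $(J-8)/6$ and $J$.*

The upper bound follows from Theorem 2. The lower bound is trivial for $J\le14$. For $J\ge15$, let $C\uparrow n/3$ in Theorem 1, adding a server without lines if $J$ is even.

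### 3.1 Construction

Choose $\kappa$ and $w$ with $C<\kappa<w/3$ and $w<n$. Set
$$b:=\frac wn,\quad g:=\frac{1-b}3,\quad u:=b+g,\quad a:=b+2g,\quad \beta:=\frac g{2\kappa},\quad d:=\frac{\beta(\kappa-C)}8,$$
$$\alpha:=\kappa-d,\qquad c_1:=\kappa-\frac d2,\qquad \varepsilon:=\tfrac18\min\{g,\ d,\ w-3\kappa\}.$$
Thus $b<u<a<1\le C<\alpha<c_1<\kappa<w/3$. We later choose a small $h>0$, then a large $M$, and then a large $\tau_0$. Let $s_l:=h^{n+3-l}$ for $0\le l\le n$.

The servers are an *anchor* $A$, a *keeper* $K$, two *teams*, two *markers* $Y_1,Y_2$, and one more server $Z$. Team $r\in\{1,2\}$ consists of a *hub* $G_r$ and *walkers* $W_{r,1},\dots,W_{r,n}$. The anchor, the keeper and the teams form the *core*. The hubs have the smallest indices and $Z$ has the largest. We use the same symbol for a server and its coordinate of $\mathbf V$.

Each customer type is given by a *rule* $(j,\mathcal B,v,m)$. The type has lines to $\{j\}\cup\mathcal B$ and arrival rate $v/m$. Its mean service time is $m$ at $j$ and $hm/v$ at each server of $\mathcal B$. The rule is *on* when $j$ precedes all of $\mathcal B$, and it then brings work to $j$ at rate $v$. Otherwise it brings work at rate $h$ to a server of $\mathcal B$, which we call a *leak*.

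Fix $k\in\{1,2\}$. For $r=1,2$ and $l=1,\dots,n$, the rules are as follows.

| Rule | $j$ | $\mathcal B$ | $v$ | $m$ |
|---|---|---|---|---|
| step | $W_{r,l}$ | $G_r$ | $w$ | $s_l$ |
| push | $G_r$ | $W_{r,1},\dots,W_{r,n},A$ | $h^{-1}$ | $1$ |
| brake | $G_r$ | $W_{r,1},\dots,W_{r,n},K$ | $h^{-3}$ | $s_0$ |
| follow | $G_r$ | $Y_r$ | $w/2$ | $1$ |
| dedicated | $G_r$ | none | $h$ | $1$ |
| chase | $K$ | $G_r$ | $\kappa-u$ | $1$ |
| dedicated | $K$ | none | $u$ | $1$ |
| boost | $A$ | $G_1$ | $\alpha-a$ | $h^3$ |
| dedicated | $A$ | none | $a$ | $h^3$ |
| bounce | $Y_k$ | $Z$ | $M$ | $M$ |

The marker $Y_{3-k}$ has exactly one line, and this line carries the threshold $\tau$. Define
$$p:=k\ \text{ if }\tau=0,\qquad p:=3-k\ \text{ if }\tau\ge\tau_0,\qquad q:=3-p.$$
Thus $p$ is the team whose marker is typically the higher one. We will prove:
$$\text{if }p=2\text{, the system is stable for all }c\ge1;\qquad\text{if }p=1\text{, it is transient for all }c\le C.\tag{2}$$
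Now divide all arrival rates by $C$, so that $c=C/\theta$, and take $\tau_0$ as the unit of time. Then $k=2$ gives Theorem 1(a), and $k=1$ gives Theorem 1(b).

A team has two modes. If $K<G_r<A$, the hub jumps far ahead of its walkers. They all follow at the same time, and the team receives work at rate about $w$. If $G_r<K$, the brake rule moves the hub just past the lowest walker before a push can occur. The walkers then move one at a time, and the rate is about $w/n$. A moving time window limits parallelism in a similar way in conservative parallel simulation [14].

### 3.2 Outline of the proof

The proof of (2) has three steps. We bound the slopes of fluid paths (Lemma 1), show that these paths move in cycles (Lemma 2), and show that team $q$ is unlikely to start a cycle (Lemma 3).

Fix a horizon $T$. Consider the martingales (1) of the coordinates and of the finitely many functions of the core introduced in Appendix A.3. A sample path is *typical at scale $y$* if they are all bounded in absolute value by $y^{3/4}$ on $[0,Ty]$. Their jumps occur at a bounded rate and have exponential tails. By the exponential martingale inequality, for large $y$,
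$$\mathbb P(\text{the path is not typical at scale }y)\le y^{-2},\tag{3}$$
uniformly in the initial state, $c$ and $\tau$.

Take typical paths at scales $y\to\infty$ with $|\mathbf V(0)|=O(y)$ and $c$ convergent. Since each $\mathscr AF$ is bounded, $\mathbf V(y\,\cdot)/y$ converges uniformly to a Lipschitz function along a subsequence. We call the limit a *fluid path* and keep the same symbols for its coordinates. We may assume that the scaled time spent in each of the finitely many sets $E$ of states used below also converges. We write $\langle E\rangle$ for the derivative of its limit.

We use two standard facts. First, a bound on $\mathscr AF$ that holds in the states visited near time $yt$ passes to the derivative of the limit of $F/y$, with indicators replaced by brackets. Second, two Lipschitz functions have the same derivative almost everywhere on the set where they agree.

Let
$$G:=\max(G_1,G_2),\qquad \Sigma:=\sum_{r,l}|G_r-W_{r,l}|,\qquad x_r:=\langle K\prec G_r\rangle.$$

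**Lemma 1.** *Let $h$ be sufficiently small. For all $M$, $\tau$ and $c\ge a$, every fluid path satisfies:*

- **(F0)** *Each of $|G_r-W_{r,l}|$, $Y_{3-k}$, $Z$ and $\max(Y_k,Z)$ decreases at rate at least $h$ while it is positive.*

*Moreover, at almost every time with $\Sigma=0$:*

- **(F1)** *$\dot A\ge a-c$. If $A>0$, then $\dot A\le\alpha-c+\varepsilon$. If $A>G_1$, then $\dot A\le a-c+\varepsilon$.*
- **(F2)** *$0\le\dot K-\big[u-c+(\kappa-u)(x_1+x_2)+c\langle K=0\rangle\big]\le\varepsilon/2$.*
- **(F3)** *If $G_r>Y_r$, and either $x_r=0$ or $G_r>A$, then $\dot G_r\le b-c+\varepsilon$.*
- **(F4)** *If $K<G_r<A$, then $\dot G_r\ge w-c-\varepsilon$. If $K<G_1=A$, then $\dot A\ge\alpha-c-\varepsilon$.*
- **(F5)** *If $K=G_r>Y_r$, then $x_r\ge1-h$.*
- **(F6)** *If $K=G_r<A$ and $c\le\kappa$, then $x_r\le h$ and $\langle K=0\rangle\le h$.*

Fix such an $h$ with $h<u$ and $4\kappa h\le\varepsilon$. Let $\Gamma\ge\kappa$ bound the rate at which any core server can receive work. It does not depend on $M$ or $\tau$. Define
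$$B:=\Sigma+Y_1+Y_2+Z+(\max(G,K)-A)^+ .$$
If $B=0$, then $|\mathbf V|=A$. A fluid path with $B=0$ is *in flight* when $G>K$ and *at rest* when $G<K$. A *landing* is a time at which a rest interval ends with $G=K=0$.

**Lemma 2.** *There are constants $T_0,T_1\ge1$ and $\gamma\in(0,1)$, independent of $M$ and $\tau$, such that every fluid path has the following properties within its horizon.*

1. *If $c\ge a$, then $B(t)=0$ for $t\ge T_0B(0)$.*
2. *Let $c\in[a,c_1]$ and $B(0)=0<A(0)$. There is a first landing $t_2\in(0,T_1A(0)]$, and $A\ge\gamma A(0)$ on $[0,t_2]$.*
3. *If also $K(0)=0$, there is $t_1\in(0,t_2)$ with $K(t_1)=A(t_1)$ such that the path is in flight on $(0,t_1)$ and at rest on $(t_1,t_2)$. We have $K>0$ on $(0,t_2)$, and during the rest $G=0$ whenever $K\le\beta A(t_1)$.*
4. *If also $c\le C$ and $G_2=0$ on $[0,t_2]$, then $A(t_2)\ge2A(0)$.*

The fluid equations do not say which hub starts the flight after a landing. This is the only place where $M$ and $\tau$ matter. Put
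$$R:=3/g,\qquad R':=3+2\Gamma R,\qquad \delta_0:=1/(4\Gamma T_0).$$
An *approach state at scale $y$* is a state of $\mathbf V$ with
$$K=y,\qquad G_p\le2y,\qquad A\ge R'y,\qquad G_q+\Sigma+Y_q+Z\le\delta_0y .$$
Let $\zeta:=\inf\{t:K\prec G_q\}$. Let $\pi(y)$ be the supremum of $\mathbb P(\zeta\le Ry)$ over these initial states and over $c\in[a,c_1]$.

**Lemma 3.** *For every $\eta>0$ there are $M$ and $\tau_0$ such that, if $\tau=0$ or $\tau\ge\tau_0$, then $\pi(y)\le\eta$ for all $y\ge\max(M,\tau)$.*

Appendix A.1 combines the three lemmas into a contraction estimate for $|\mathbf V|$ when $p=2$, and a supermartingale estimate for $1/A$ when $p=1$.

## 4 Illustrative example: fifteen servers

Take $n=4$, $C=c=1$, $\kappa=1.2$ and $w=3.7$. Then $b=0.925$, $u=0.95$, $a=0.975$ and $d=1/3840$. We follow one cycle from a landing with $A=1$, ignoring the errors $\varepsilon$.

Suppose that team 2 takes off. The keeper chases it and rises at rate $0.2$, while the anchor falls at rate $0.025$. They meet at level $8/9$, and the flight ends. The keeper now falls at rate $0.05$, twice as fast as the anchor. At the next landing, $A=4/9$.

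Suppose instead that team 1 takes off. It reaches the anchor when the keeper is still about $0.92$ behind. The boost rule is now on nearly all the time, and the anchor rises together with the team. The keeper gains on them at rate $d$ only, and catches up near level $705$. At the next landing, $A\approx352$.

Both cycles are compatible with the fluid equations for every $\tau$. On the original scale, however, each hub waits near its marker while the keeper descends. The keeper meets the higher hub first, and that team takes off. The marker $Y_k$ has height of order $M$, whereas $Y_{3-k}$ stays near $\tau$. Raising $\tau$ from zero to far above $M$ therefore exchanges the two cycles.

## 5 Role of the assumptions

Our examples have one threshold line, so they satisfy the structural assumption of [1]. By the theorem of [1], they cannot be realized with rates that depend on the server alone. The effect is not a boundary phenomenon, since it holds on the whole load interval $[1,C]$.

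The examples do use rates of very different orders of magnitude. We obtain $M$ and $\tau_0$ by compactness and give no numerical values for them. Theorem 1 rules out a general invariance theorem, but does not say how common the effect is for moderate rates.

### 5.1 Further questions

We do not know the smallest number of servers for which a threshold can matter, nor the best constant in the Corollary. Theorem 1 also leaves the range $0<\tau<1$ undecided. It would be useful to characterize the compatibility graphs on which thresholds are harmless for all rates.

## References

[1] S. van Kempen, E. Anton and F. Sloothaak, "Stability of skill-based queues with deterministic waiting time thresholds," arXiv:2511.11488, 2025.

[2] R. Bekker, G. M. Koole, B. F. Nielsen and T. B. Nielsen, "Queues with waiting time dependent service," *Queueing Systems*, vol. 68, pp. 61–78, 2011.

[3] G. M. Koole, B. F. Nielsen and T. B. Nielsen, "Optimization of overflow policies in call centers," *Probability in the Engineering and Informational Sciences*, vol. 29, pp. 461–471, 2015.

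[4] I. Adan and G. Weiss, "A skill based parallel service system under FCFS-ALIS: steady state, overloads, and abandonments," *Stochastic Systems*, vol. 4, pp. 250–299, 2014.

[5] S. Foss and N. Chernova, "On the stability of a partially accessible multi-station queue with state-dependent routing," *Queueing Systems*, vol. 29, pp. 55–73, 1998.

[6] Y. Nov, G. Weiss and H. Zhang, "Fluid models of parallel service systems under FCFS," arXiv:1604.04497, 2016.

[7] J. M. Harrison, "Heavy traffic analysis of a system with parallel servers: asymptotic optimality of discrete-review policies," *Annals of Applied Probability*, vol. 8, 1998.

[8] S. L. Bell and R. J. Williams, "Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy," *Annals of Applied Probability*, vol. 11, 2001.

[9] A. N. Rybko and A. L. Stolyar, "Ergodicity of stochastic processes describing the operation of open queueing networks," *Problems of Information Transmission*, vol. 28, 1992.

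[10] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models," *Annals of Applied Probability*, vol. 5, pp. 49–77, 1995.

[11] I. A. Ignatyuk and V. A. Malyshev, "Classification of random walks in $\mathbb Z_+^4$," *Selecta Mathematica*, vol. 12, 1993.

[12] S. Foss and A. Kovalevskii, "A stability criterion via fluid limits and its application to a polling system," *Queueing Systems*, vol. 32, 1999.

[13] M. H. A. Davis, "Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models," *Journal of the Royal Statistical Society B*, vol. 46, pp. 353–388, 1984.

[14] A. Kolakowska, M. A. Novotny and G. Korniss, "Algorithmic scalability in globally constrained conservative parallel discrete event simulations of asynchronous systems," *Physical Review E*, vol. 67, 046703, 2003.

## A Proofs

### A.1 Proof of Theorem 1

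It suffices to prove (2). Let $T$ be a constant that exceeds the time bounds found below. These bounds depend only on the constants of Section 3.1, on $\Gamma$ and on the constants of Lemma 2. Set
$$\ell:=\frac{\gamma^3}2,\qquad \delta:=\frac\ell2\min\Big\{\beta,\frac1{R'}\Big\},\qquad N:=1+\frac{\kappa T}\delta .$$
Choose $\eta$ with $N\eta\le\ell/4$ and $N\eta(2+\Gamma T)\le1/8$, and take $M$ and $\tau_0$ from Lemma 3. Fix $c$, and fix $\tau\in\{0\}\cup[\tau_0,\infty)$.

*Selection of the team.* Let $c\in[a,c_1]$ and let $L$ be large. A *trial* starts at the first visit to an approach state at scale $\delta L$. Each later trial starts at the first such visit after $K$ has again exceeded $2\delta L$. At most $N$ trials start in $[0,TL]$. A trial succeeds if $G_q\prec K$ during the next $R\delta L$ time units.

Call a path *regular* if it is typical at scale $L$ and all these trials succeed. By Lemma 3 and the strong Markov property, the probability that a path is typical but not regular is at most $N\eta$.

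Consider a fluid limit of regular paths after $B$ has vanished. Let $t<t'$ be consecutive landings with $A\ge\ell$ on $[t,t']$. We claim that
$$G_q=0\quad\text{from }t'\text{ until the next landing.}\tag{4}$$
By Lemma 2(3), $K$ descends before $t'$ from a level at least $\ell>2\delta$. It passes $\delta$ at a time when $G=0$ and $A>R'\delta$. Hence a trial starts there in the approximating paths.

The remaining descent takes at most $2\delta/g<R\delta$, by (F2). So $x_q=0$ from the start of the trial until strictly after $t'$, and (F3) keeps $G_q$ at zero. Afterwards $K>0$ until the next landing. If $G_q$ left zero in this period, it would at first satisfy $0<G_q<K$, where (F3) makes it decrease. This proves (4). The landings concerned are at least $\ell/\kappa$ apart, so they do not accumulate.

*Proof of stability.* Let $p=2$, $c\ge1$ and $|\mathbf V(0)|=L$. Let $\sigma$ be the first time at which $|\mathbf V|\le L/2$, truncated at $TL$.

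Let $c\le c_1$, and suppose that there are regular paths with $\sigma=TL$ for arbitrarily large $L$. A fluid limit of such paths has $1/2\le|\mathbf V(t)|\le1+\Gamma t$ on $[0,T]$. By Lemma 2, within a bounded time $B$ vanishes and two landings occur. From then on $G_1=0$ by (4), so $\dot A\le-g/2$ by (F1). For $T$ large enough this contradicts $A=|\mathbf V|\ge1/2$.

If $c>c_1$, then (F1) gives $\dot A\le-d/4$ once $B=0$ and while $A>0$. The same contradiction then arises for all typical paths.

Typical paths have $|\mathbf V(\sigma)|\le(2+\Gamma T)L$ for large $L$. The other paths contribute $O(1)$ to $\mathbb E|\mathbf V(\sigma)|$, by (3) and the Cauchy–Schwarz inequality. Hence there is $L_0$ such that, for $L\ge L_0$,
$$\mathbb E|\mathbf V(\sigma)|\le\tfrac12L+N\eta(2+\Gamma T)L+O(1)\le\tfrac34L,\qquad \sigma\le TL .$$
By iteration, the mean time to reach $\{|\mathbf V|\le L_0\}$ is at most $4T|\mathbf V(0)|$. From this set, the system empties if nobody arrives during $L_0/c$ time units. This has a fixed positive probability, and a failed attempt leaves $\mathbb E|\mathbf V|$ bounded. The busy period therefore has finite mean.

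*Proof of transience.* Let $p=1$. If $c<a$, the anchor is overloaded by its dedicated customers. So let $c\in[a,C]$, and put
$$\mathcal C:=\{A\ge L_0,\ B\le\delta_0A\}$$
with $L_0$ large. Start in $\mathcal C$ with $A=L$. Let $\sigma$ be the exit time of $A$ from $(\ell L,2L)$, truncated at $TL$.

In every fluid limit, $B$ vanishes by time $1/(4\Gamma)$, and until then $A\in[3/4,5/4]$. Thus typical paths satisfy $B(\sigma)\le\delta_0A(\sigma)$ for large $L$.

In a limit of regular paths, $A\ge\frac34\gamma^2$ up to the second landing after that time. From there on, by (4) and Lemma 2, $A$ at least doubles from one landing to the next and stays above $\frac34\gamma^3>\ell$. It therefore exceeds $3$ within a bounded time. Thus regular paths satisfy $A(\sigma)\ge2L$ for large $L$.

Let $f:=1/A$ on $\mathcal C$ and $f:=1/L_0$ elsewhere. Since $A$ has no downward jumps, $A(\sigma)\ge\ell L$. On typical paths $f(\mathbf V(\sigma))\le1/A(\sigma)$. Hence
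$$\mathbb Ef(\mathbf V(\sigma))\le\frac1{2L}+\frac{N\eta}{\ell L}+\frac1{L^2L_0}\le\frac1L=f(\mathbf V(0)).$$
Repeat this step until it ends outside $\mathcal C$. The successive values of $f$ form a supermartingale. If $L\ge2L_0$, then with probability at least $1/2$ the steps never stop.

Each step contains an arrival or has a length bounded away from zero. On that event the steps therefore cover all times, and $A\ge\ell L_0$ forever. Finally, such an initial state is reached with positive probability at the first arrival, through a long dedicated service at the anchor. ∎

### A.2 Proof of Theorem 2

The notation introduced in this proof is local. We may take $\theta=1$. Let $\tau$ be the largest threshold, and give each customer independent potential service times at all its compatible servers.

*Proof of stability.* Put $\mathcal S_1:=\mathcal J$. Successively choose $j_m\in\mathcal S_m$ with $\rho_{j_m}(\mathcal S_m)\le\rho^*$, and put $\mathcal S_{m+1}:=\mathcal S_m\setminus\{j_m\}$. The *class* of type $i$ is the smallest $m$ with $j_m\in\mathcal S(i)$. Server $j_m$ serves only classes up to $m$, and class $m$ brings potential work to $j_m$ at rate at most $\rho^*$.

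Fix $\rho\in(\max\{\rho^*,\frac12\},1)$ and $\epsilon:=10^{-J}(1-\rho)$. For a time $t_0$, write $E(x):=R+\epsilon(t_0-x)$. By the strong law of large numbers, there is $R\ge\tau$, independent of $t_0$, such that with probability at least $1/2$ the following hold for all $x\le x'\le t_0$:

- The potential work for $j_m$ of the class-$m$ arrivals in $[x,x']$ is at most $\rho(x'-x)+E(x)$.
- At most $R(1+t_0-x)$ customers arrive in $[x,t_0]$, and all their potential service times are at most $E(x)$.

On this event, we show by induction on $m$ that a class-$m$ customer waiting at time $t\le t_0$ has waited at most $10^mE(t)$.

Suppose it has waited $H>\tau$, so that $j_m$ is busy. Let $s\le t$ be the last time at which $j_m$ started a customer that had a lower class or had waited at most $\tau$. Such a time exists, because a service that ends an idle period of $j_m$ qualifies. Put $D:=10^{m-1}E(s)$.

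The customer started at $s$ had waited at most $D$. By FCFS, so had all class-$m$ customers waiting at $s$. After that service and until $t$, server $j_m$ works only on class-$m$ customers that arrived in $[s-D,t-H]$. Therefore
$$t-s\le2E(s-D)+\rho\,(t-H-s+D).$$
It follows that
$$\rho H\le5\cdot10^{m-1}E(s)-(1-\rho)(t-s)\le5\cdot10^{m-1}E(t),$$
which completes the induction.

A customer that arrived at $x$ and is present at $t_0$ thus satisfies $t_0-x\le(10^J+1)E(x)$. Since $(10^J+1)\epsilon<1$, this bounds $t_0-x$. So the number of customers present and their service times are bounded by constants. If nobody arrives for a further constant time, the system empties.

The probability of being empty at time $t$ is therefore bounded away from zero for large $t$. By the renewal theorem, the busy period has finite mean.

*Proof of transience.* Choose $\mathcal S$ with $\rho_j:=\rho_j(\mathcal S)>J$ for all $j\in\mathcal S$. Call type $i$ *internal* if $\mathcal S(i)\subseteq\mathcal S$. Let $\mathcal G_t$ be generated by the arrival and potential service times of the internal customers up to time $t$, and those of all other customers at all times.

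For $j\in\mathcal S$, delete the internal customers that arrive after $t$. Let $t+U_j(t)$ be the first time from $t$ onwards at which $j$ is then idle or starts a customer that arrived after $t$. The variable $U_j(t)$ is $\mathcal G_t$-measurable, and $t+U_j(t)$ does not decrease between internal arrivals.

Suppose an internal customer arrives at $t$ while all $U_j>\tau$. It is taken by its compatible server with the smallest $U_j$, and this $U_j$ grows by at least its service time. Nothing changes before $t+\tau$. After $t+\tau$, all earlier customers are eligible on all their lines and have priority, so their service is unchanged. Hence no other $U_j$ decreases.

Let $\Psi:=\sum_{j\in\mathcal S}e^{-\nu U_j}/\rho_j$, and let $j^*$ minimize $U_j$. While all $U_j>\tau$, the drift of $\Psi$ is at most
$$\nu e^{-\nu U_{j^*}}\Big(\sum_{j\in\mathcal S}\frac1{\rho_j}-\frac1{\rho_{j^*}}\sum_{i:\ j^*\in\mathcal S(i)\subseteq\mathcal S}\frac{\lambda_i}{\mu_{ij^*}+\nu}\Big).$$
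This is negative for small $\nu>0$, since $\sum_j1/\rho_j<1$. So $\Psi$ is a supermartingale until some $U_j\le\tau$.

With positive probability, $J$ customers of each type arrive in $[0,1]$, all with very long potential service times, and nobody else arrives before $1+\tau$. Then all $U_j(1+\tau)$ are as large as we wish. By the maximal inequality, they stay above $\tau$ forever with positive probability, and the system never empties. ∎

### A.3 Proof of Lemma 1

We fix a team and drop its index, so that $G$ denotes its hub in this proof. Constants in $O(\cdot)$ depend only on $n$ and $w$. The leaks have total rate $O(h)$. Statements (F1) and (F2), and the part of (F0) on $Y_1,Y_2,Z$, follow directly from the table.

*Step 1: a team stays together.* Let $z:=G-W_l$. If $z>0$, the push and brake rules are off. The hub then receives work at rate at most $w/2+O(h)$, and the walker at rate at least $w$. If $z<0$, the walker receives no work, and the hub receives work at rate at least $h$. Idling can only reduce $|z|$. This proves (F0).

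For $F:=\sqrt{\Delta^2+z^2}$, Taylor's formula now gives
$$\mathscr AF\le-h|z|/F+C_h/\Delta,$$
where $C_h$ does not depend on $\Delta$, $c$, $M$ or $\tau$. At almost every time with $\Sigma=0$, the fluid limit of $F$ has derivative zero. Hence $\langle|z|\ge\Delta\rangle\le\sqrt2\,C_h/(h\Delta)$.

Call a state *tight* if every walker is within $\Delta$ of its hub. We fix $\Delta$ so large that
$$\langle\text{not tight}\rangle\le h\quad\text{almost everywhere on }\{\Sigma=0\}.\tag{5}$$

*Step 2: the slow mode.* Let $\chi(x):=\min(1,e^x)$. For $z\ge0$ and $s>0$,
$$\mathbb E(s\xi-z)^+=se^{-z/s},\qquad \mathbb E\chi\Big(\frac{z-s\xi}s\Big)=1-\tfrac12e^{-z/s}.\tag{6}$$
Put $W:=\min_lW_l$ and $Q_l:=\max(G,\min_{l'>l}W_{l'})$, with $Q_n:=\infty$. Define
$$P_l:=\max(W_l,G)+2s_l\,\chi\Big(\frac{Q_l-W_l}{s_l}\Big),\qquad P:=\frac1n\sum_{l=1}^nP_l+6s_0\,\chi\Big(\frac{W-G}{s_0}\Big),$$
and $\overline G:=P+h(P-G)$. Then $0<\overline G-G\le2(\Sigma+1)$, and $P$ is $9$-Lipschitz in each coordinate. We bound the contribution of each rule.

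Consider a step of walker $l$. It raises $P_l$ by at most $s_l$ in expectation. If the step rule of some $l'>l$ is also on, then $Q_l=G$, and by (6) the expected change of $P_l$ is zero. So only one walker contributes in this way, and it contributes at most $w/n=b$ to $\mathscr AP$.

The step leaves $P_{l'}$ unchanged for $l'>l$. It raises the remaining terms of $P$ by at most $8s_{l-1}=8hs_l$ in total. All step rules together thus contribute at most $b+8nwh$ to $\mathscr AP$.

The brake rule is on only if $G\le W$. As a function of $G$, each $P_l$ is constant for $G\le W$ and $3$-Lipschitz beyond. By (6), the expected change of $P$ is at most
$$3s_0e^{-(W-G)/s_0}-3s_0e^{-(W-G)/s_0}=0 .$$
When on, the brake rule therefore contributes at most $-h\cdot h^{-3}=-h^{-2}$ to $\mathscr A\overline G$.

The push rule contributes at most $6/h\le h^{-2}$. If it is on and $G\prec K$, the brake rule is on too and cancels it. The dedicated rule and the leaks contribute $O(h)$. Hence, if all team coordinates are positive and the follow rule is off,
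$$\mathscr A\overline G\le b-c+\varepsilon+6h^{-1}\mathbf 1\{K\prec G\prec A\}.\tag{7}$$
The fluid limits of $\overline G$ and $G$ agree where $\Sigma=0$. This proves (F3).

*Step 3: the fast mode.* We treat two cases together. In the first, $\mathcal W$ is the set of walkers and $w_0:=w$. In the second, the team is team 1, $\mathcal W$ consists of its walkers and $A$, and $w_0:=\alpha$. In both cases, a member of $\mathcal W$ that precedes the hub receives work at rate at least $w_0$, in jumps of mean at most $h^3$.

With $z_j:=G-V_j$, define
$$D:=h^2\log\Big(1+\sum_{j\in\mathcal W}e^{z_j/h^2}\Big)+\sum_{j\in\mathcal W}\min\{(z_j+h)^+,2h\},\qquad \underline G:=G-(1-\sqrt h)D .$$
Then $\underline G<G$. Suppose that $K\prec G$, and in the first case also $G\prec A$. We claim that
$$\mathscr A\underline G\ge w_0-c-\varepsilon.\tag{8}$$

The hubs have the smallest indices, so $K\prec G$ implies $G>0$. The flow therefore contributes at least $-c$. The brake rule is off, and the leaks contribute at least $-O(h)$. Jumps of members of $\mathcal W$ increase $\underline G$.

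A jump of the hub of size $x$ changes $\underline G$ by at least
$$\sqrt h\,x-2(n+1)h.\tag{9}$$
For the push, follow and dedicated rules, this has mean at least $\sqrt h/2$. If no member of $\mathcal W$ precedes the hub, the push rule is on and contributes at least $1/(2\sqrt h)\ge w_0$.

Otherwise, we show that the jumps of the members that precede the hub contribute at most $-w_0+O(h)$ to $\mathscr AD$.

- Suppose that some $z_j>h$. The partial derivatives of the logarithmic term in the $z_j$ of these members sum to at least $1-(n+2)e^{-1/h}$. Its second derivatives are at most $h^{-2}$. Since the mean jumps are at most $h^3$, Taylor's formula gives the bound.
- Suppose that all $z_j\le h$. A member that precedes the hub has $z_j\in[0,h]$. A jump of mean $s\le h^3$ lowers its term in the second sum by at least $\mathbb E\min(s\xi,h)=s(1-e^{-h/s})$ on average. This gives the bound again.

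So (8) holds for small $h$. The fluid limit of $D$ is $\max_{j}z_j^+$. Hence $\underline G$ and $G$ have the same limit at the times considered in (F4), and (F4) follows.

*Step 4: ties.* For (F5), let $F:=(K-\overline G)^+$. Near a fluid time with $K=G>Y_r$ and $\Sigma=0$, inequality (7) applies.

If $K\ge\overline G$, then $G\prec K$ and $\mathscr AF\ge\mathscr A(K-\overline G)\ge g-\varepsilon$. If $K<\overline G$, then $F=0$, and the dedicated rule of the keeper gives $\mathscr AF\ge ue^{-(\overline G-K)}$. So $\mathscr AF\ge0$, with a positive lower bound on tight states with $G\prec K$.

The fluid limit of $F$ vanishes at the times considered, so its derivative is zero at almost all of them. Hence $\langle\text{tight},\ G\prec K\rangle=0$, and (5) gives (F5).

For (F6), let $F:=(\underline G-K)^+$, with $\underline G$ as in the first case of Step 3. Near a fluid time with $K=G<A$, we have $G\prec A$.

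If $\underline G\ge K$, then $K\prec G$, and (8) gives
$$\mathscr AF\ge(w-c-\varepsilon)-(2\kappa+\varepsilon)\ge w-3\kappa-2\varepsilon>0 .$$
If $\underline G<K$, then $F=0$ and $\mathscr AF\ge0$. On tight states with $K\le G$, the difference $K-\underline G$ is bounded above. By (9), the dedicated rule of the hub then gives a positive lower bound on $\mathscr AF$.

As before, we obtain $\langle K\le G\rangle\le h$. Both $K\prec G$ and $K=0$ imply $K\le G$, which proves (F6). ∎

### A.4 Proof of Lemma 2

*Part 1.* By (F0), $\Sigma$, $Y_1$, $Y_2$ and $Z$ are zero from time $B(0)/h$ onwards. Let $H:=\max(G,K)$. Until that time, $(H-A)^+$ grows at rate at most $\Gamma$.

Afterwards, suppose that $H>A$. If $H=G$, then (F3) gives $\dot H\le b-c+\varepsilon$. Otherwise (F2) gives $\dot H\le u-c+\varepsilon$. By (F1), $H-A$ decreases at rate at least $g/2$. So we may take
$$T_0:=\frac1h+\frac2g\Big(1+\frac\Gamma h\Big).$$

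*Flights and rests.* Now let $B=0$ and $c\in[a,c_1]$. We first show that $G\ne K$ at almost every time with $A>0$. Suppose that $G=K$.

- If $0<K<A$, then (F5) and (F6) contradict each other.
- If $K=0$, then (F6) and (F2) give $\dot K\le u-c+\varepsilon<0$, whereas $\dot K=0$.
- If $K=A$, then (F5) and (F2) give $\dot K\ge\kappa-c-\varepsilon$. By (F1) this exceeds $\dot A$, whereas $\dot K=\dot A$.

In flight, $\dot K\ge\kappa-c\ge d/2$, and $A-K$ decreases at rate at least $d/2$. By (F2) and (F4), $G-K$ increases while $G<A$. So a flight can end only when $K=G=A$.

At rest, $u-c\le\dot K\le u-c+\varepsilon\le-g/2$. By (F3), $K-G$ increases while $G>0$. So a rest can end only with a landing.

*Parts 2 and 3.* Let $t_1:=\inf\{t:G(t)<K(t)\}$. Before $t_1$, and as long as $A>0$, almost every time is a time of flight. Hence
$$A(t)\ge\max\{A(0)-\kappa t,\ td/2\}\ge\frac{d}{3\kappa}A(0).$$
So $A$ stays positive up to $t_1$. Since $A-K\ge0$, we also get $t_1\le2A(0)/d$.

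If $K(0)=0$, then $t_1>0$. Indeed, $K$ is positive and decreasing at rest, so any rest is preceded by a flight. That flight must first end with $K=A$, which is impossible near time zero.

In all cases, then, $K(t_1)>0$. Rest times occur arbitrarily soon after $t_1$, and each rest lasts until $K=0$. So the path is at rest on an interval $(t_1,t_2)$ that ends with a landing. Moreover,
$$t_2-t_1\le 2K(t_1)/g\le2(A(0)+\Gamma t_1)/g,$$
which defines $T_1$.

On $(t_1,t_2)$, the derivative of $A-(1-\beta)K$ is at least $g/2-\beta\kappa=0$. Since $K(t_1)\le A(t_1)$,
$$A(t)\ge\beta A(t_1)\qquad\text{for }t\in[t_1,t_2].\tag{10}$$
This proves part 2 with $\gamma:=\beta d/(3\kappa)$.

Let $K(0)=0$. On $[0,t_1]$, the non-negative function $A-K$ is strictly decreasing. No flight can therefore end before $t_1$. Hence $(0,t_1)$ is a single flight, and $K(t_1)=A(t_1)$.

By (F3), $G$ reaches zero within time $A(t_1)/(c-b-\varepsilon)$ after $t_1$, and stays there during the rest. At that time,
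$$K\ge A(t_1)\,\frac{g-\varepsilon}{c-b-\varepsilon}\ge\beta A(t_1).$$
This proves part 3.

*Part 4.* Since $G_2=0<K$, we have $\dot K\le\kappa-c+\varepsilon$ on $(0,t_1)$. While $G_1<A$, the difference $A-G_1$ decreases at rate at least $w-a-2\varepsilon$. Meanwhile $A-K$ decreases at rate at most $\kappa-a+\varepsilon$, which is at most half as fast. Thus $A-K\ge A(0)/2$ when $G_1$ reaches $A$.

From then until $t_1$ we have $G_1=A$. By (F4), $A-K$ decreases at rate at most $d+2\varepsilon\le2d$. Hence $t_1\ge A(0)/(4d)$, and (10) gives
$$A(t_2)\ge\beta K(t_1)\ge\beta(\kappa-C)\frac{A(0)}{4d}=2A(0).\qquad∎$$

### A.5 Proof of Lemma 3

We treat two cases together. In Case I, $\tau=0$ and $y_0:=M$. In Case II, $M$ has the value chosen in Case I, $p=3-k$, and $y_0:=\tau$. We show that, for sufficiently large $y_0$,
$$\pi(y)\le\pi(y/2)+y^{-2}\qquad\text{for }y\ge2y_0,\tag{11}$$
$$\pi(y)\le\eta/2\qquad\text{for }y_0\le y<2y_0.\tag{12}$$
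Summing (11) over dyadic scales then gives $\pi(y)\le\eta/2+y_0^{-2}\le\eta$ for all $y\ge y_0$.

We use typical paths at scale $y$ with horizon $R$, but omit the martingale of $Y_p$. In Case I we add two others: the compensated number of *bounces*, that is, bounce customers assigned to $Y_p$, and the compensated work that leaks to $Y_p$. Bounce customers arrive at rate one. Therefore (3) holds uniformly in $y_0$.

*The limiting path.* Consider typical paths with $y\ge y_0\to\infty$ that start in approach states at scale $y$ and have $\zeta\le Ry$. Pass to a subsequence along which $c$ converges, $\zeta/y\to\bar\zeta$, and all scaled coordinates other than $Y_p$ and $A$ converge.

The scaled anchor stays above $R'-\kappa R$, which exceeds both $2+\Gamma R$ and $R'/2$. In particular, it stays above the hubs. The proofs of (F2), (F6) and the first part of (F4) use nothing else about $A$, and nothing about $Y_p$. The same is true of (F3) for team $q$, and of (F0) for the retained coordinates. All these statements therefore apply.

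Put $t_0:=T_0\delta_0=1/(4\Gamma)$. On $[0,t_0]$ we have $K\ge3/4$ and $G_q\le1/2$. Since $K(\bar\zeta)\le G_q(\bar\zeta)$, it follows that $\bar\zeta>t_0$.

Before $\bar\zeta$ we have $x_q=0$. By (F0) and (F3), as in Lemma 2(1), the quantities $\Sigma$, $Y_q$, $Z$ and $G_q$ vanish on $[t_0,\bar\zeta]$. Hence $K(\bar\zeta)=0$.

Suppose that $G_p>K$ at some time in $[t_0,\bar\zeta)$. By (F2) and (F4), this inequality would persist and $K$ would increase strictly. That contradicts $K(\bar\zeta)=0$. Using also (F6), we conclude that on $[t_0,\bar\zeta]$
$$G_p\le K,\qquad u-c\le\dot K\le-g/2\ \text{ almost everywhere}.\tag{13}$$
So $K$ passes $1/2$ at a unique time $t'\in(t_0,\bar\zeta)$, and $\bar\zeta-t'\le1/g<R/2$.

*Proof of (11).* At $t'$, the inequalities that define an approach state at scale $1/2$ hold strictly. Since the sequence was arbitrary, every typical path with $\zeta\le Ry$ has the following property once $y_0$ is large. At the first time $\sigma$ with $K=y/2$, it is in an approach state at scale $y/2$, and $\sigma<\zeta\le\sigma+Ry/2$. The strong Markov property and (3) give (11).

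*Proof of (12).* Let $y<2y_0$. The follow rule of team $p$ cannot be on throughout an interval ending at $\bar\zeta$. Otherwise $\dot G_p\ge w/2-c>0$ on that interval, whereas $G_p(\bar\zeta)=0$ by (13).

In Case II, $Y_p\ge\tau>y/2$ at all times. By (13), the follow rule is then on throughout $(t',\bar\zeta)$. Hence, for large $y_0$, no typical path has $\zeta\le Ry$, and (12) follows from (3).

In Case I, the successive bounce sizes are independent exponential variables with mean $M$. Choose $N_0$, independent of $M$, such that the first $N_0$ of them sum to more than $2(1+\kappa R)M$ with probability at least $1-\eta/4$. We restrict the sequence of paths to this event.

After $N_0$ bounces, $Y_p>2M>y$ for the remainder of $[0,Ry]$. On the other hand, $Z\le y$ on typical paths for large $y$. So at most $N_0$ bounces occur. By the added counting martingale, the time spent with $Y_p\prec Z$ is $o(y)$. This includes all time with $Y_p=0$.

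Pass to a subsequence along which the scaled bounce times converge. Choose $t''\in(t',\bar\zeta)$ such that none of their limits lies in $(t'',\bar\zeta)$. On compact subintervals of $(t'',\bar\zeta)$, the marker drains at rate $c$ except during a time $o(y)$, and receives only a leak of rate at most $h$.

Since $Y_p\ge0$, we obtain from (13), locally uniformly for $t\in(t'',\bar\zeta)$,
$$\liminf\frac{Y_p(yt)}y\ \ge\ (c-h)(\bar\zeta-t)\ >\ (c-u)(\bar\zeta-t)\ \ge\ K(t)\ \ge\ G_p(t).$$
The follow rule is therefore on throughout $(t'',\bar\zeta)$, which is impossible. Hence $\pi(y)\le\eta/4+y^{-2}$ for large $M$. This proves (12) and the lemma. ∎
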